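# Learning from Agents Who Almost Optimize: The Geometry of Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who offers a menu of strategies can identify one of $K$ agent types in a single round (Han, Albert, and Xu 2024), provided that the agent acts on arbitrarily small differences in utility. We ask how many rounds she needs when he may take any offer within $\delta$ of his best one. Suppose the types are $\kappa\ge100$ times farther apart than is necessary to distinguish two of them. For fixed $\kappa$, the worst-case answer is governed by the shape of the strategy set. It is $\Theta(\log\log K)$ for cubes, which model pricing and bounded contracts. It is $(\log K)^{\Theta(1/\kappa)}$ for centrally symmetric sets. It is $\Theta(K)$ for general convex sets, and already for Stackelberg games. We also treat infinite type spaces. For example, bounded contracts elicit a distribution over $m$ outcomes to $\ell_1$ error $\kappa\delta$ in $\Theta(\log\log(m/\delta))$ rounds, whereas one round cannot beat order $\sqrt\delta$.

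## 1 Introduction

Economic agents rarely act on the last cent. A buyer does not distinguish between two almost identical plans. A forecaster stops refining a report once the gain is negligible. A worker accepts a slightly worse contract to avoid revealing his ability. Such lapses cost the agent little, but they matter to anyone who learns from his choices.

Han, Albert, and Xu (2024) study a principal (she) who learns the type of an agent (he) by letting him choose from a *menu* of her strategies. Their main construction is a small ball of strategies on which each type's action is fixed. Types with non-parallel utility gradients choose different points of the ball, so one round suffices for any number of types. The argument requires exact optimization. When many types share a menu, the cost of imitating a neighbor can be tiny, even though each pair of types is easy to distinguish on its own.

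To see what adaptivity can recover, consider a buyer whose value $v$ lies in $[a,a+w]$. The seller offers each allocation probability $x\in[0,1]$ at price $ax+wx^2/2$. Choosing $x$ costs the buyer $(v-a-wx)^2/(2w)$ relative to his best choice. If he tolerates a loss of $\delta$, his choice confines $v$ to an interval of length $\sqrt{8\delta w}$. Starting from $[0,1]$, one round gives error $O(\sqrt\delta)$, and $O(\log\log(1/\delta))$ rounds give error $O(\delta)$. This elementary scheme does not extend directly to many dimensions, where errors accumulate across coordinates and rounds. How many menus does a principal need in general, if the agent only almost optimizes?

We answer this question for target accuracy $\epsilon=\kappa\delta$. With $K$ types there are three regimes, and none of the upper bounds depends on the dimension.

- On a cube, $\Theta\big(\log(2+\log K/\log\kappa)\big)$ rounds are necessary and sufficient.
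- On centrally symmetric sets, the worst case lies between $\Omega((\log K)^{1/(9\kappa)})$ and $O(\kappa(\log K)^{18/\kappa})$. Thus the constant in an $O(\delta)$ accuracy guarantee controls the *exponent* of the round complexity.
- On general convex sets, the worst case is $\Theta(K/\kappa)$, up to an additive $\log K$.

Exact optimization hides these differences, since one strictly convex price schedule then suffices in all three cases. We also give corresponding bounds for two infinite type spaces.

### 1.1 Related Work

The closest work is Han, Albert, and Xu (2024), whose agent responds exactly. Zuo (2026) studies the regret of menus in dynamic pricing. Our behavioral model is the adversarial approximate response used by Gan et al. (2023) and Haghtalab et al. (2022). The latter derive it from discounting and delayed feedback. In both papers the principal plays single strategies.

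A second line of work concerns scoring rules, which are menus of contracts (Savage 1971). Li et al. (2022) optimize the incentives of one bounded scoring rule. Bao and Takatsu (2025) show, for a broad class of proper losses, that excess loss $\delta$ cannot guarantee estimation error of order below $\sqrt\delta$. We determine how many adaptive rounds it takes to go from this barrier down to order $\delta$. We know of no earlier bounds on this round complexity.

Several of our tools are borrowed. Square-root recursions appear in parallel selection (Valiant 1975) and posted pricing (Kleinberg and Leighton 2003). Section 4 combines mixtures of posted prices (Becker, DeGroot, and Marschak 1964; Schervish 1989) with the weighting arguments of search with lies (Rivest et al. 1980). Section 5 uses the log-sum-exp prices of Hanson (2003) to turn the agent into an inexact ball optimization oracle (Carmon et al. 2020). Its stages resemble recursive regularization (Allen-Zhu 2018). Ajtai et al. (2016) trade error against exponents for imprecise comparisons. Trees and martingales, which we use in the appendix, are classical obstructions to uniform convexity (Pisier 1975).

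## 2 Preliminaries

The principal has a compact convex strategy set $\mathcal X\subset\mathbb R^m$. An agent of type $\theta$ who takes action $j$ gets utility $\langle v^\theta_j,x\rangle+c^\theta_j$. We work in the setting of the single-round theorem of Han, Albert, and Xu.

**Assumption 1.** Each type has an action that is a best response throughout $\mathcal X$.

We identify a type with the gradient $v$ of that action, and write $\Theta$ for the known set of types. Our algorithms ignore the agent's action, and our hard instances have only one action.

An *offer* $(x,p)$ consists of a strategy and a price, and is worth $\langle v,x\rangle-p$ to the agent. A *menu* is a nonempty compact set of offers. Let $G(v)$ be the largest utility that $v$ can obtain from the current menu. The *loss* of an offer is $G(v)-\langle v,x\rangle+p$.

In each round, the principal posts a menu and the agent picks any offer with loss at most $\delta$. He may choose adversarially, and his choices are her only feedback. A type is *consistent* if it could have made all choices so far.

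**Definition 1.** Distances are measured by the seminorm $\|u\|=\max_{x,x'\in\mathcal X}\langle u,x-x'\rangle$. The principal *learns to accuracy* $\epsilon$ if she outputs $\hat v$ with $\|\hat v-v\|\le\epsilon$. Types are *separated* if their pairwise distances exceed $2\epsilon$, in which case learning means identifying the type.

Throughout, $\kappa=\epsilon/\delta\ge100$, $K\ge4$, and $\log$ is binary. We count rounds, not computation. Our algorithms are deterministic. Our lower bounds apply to randomized principals who succeed with probability at least $1/2$ against every type and behavior. To prove them, we specify a random type and its behavior, and then fix the principal's coins.

This seminorm is the natural scale of the problem. Fix an optimal offer $(x(u),p(u))$ for each vector $u$ and each menu. The agent *imitates* $u$ if he picks that offer. The losses of $u$ and $v$ from imitating each other are nonnegative, and their sum is
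$$\langle u-v,\;x(u)-x(v)\rangle\le\|u-v\|.\tag{1}$$
So two types within distance $2\delta$ can imitate their midpoint forever.

Conversely, take $x,x'$ attaining $\|u-v\|$, and price each at its value to $(u+v)/2$. In this two-offer *test*, each of $u,v$ loses $\|u-v\|/2$ by taking the other's offer.

Tests can be combined. The *average* of several menus consists of all averages of one offer from each. However the chosen offer is decomposed, its loss is the average of the component losses.

**Lemma 1.** *If $|\Theta|=K$, one round reduces the diameter of the consistent types to at most $K^2\delta$.*

*Proof.* Average all $\binom K2$ tests. For any two consistent types $u,v$, one of them loses $\|u-v\|/2$ in their test. Hence $\|u-v\|/2\le\binom K2\delta$. ∎

The model has the following instances.

**Pricing.** An additive buyer of $m$ goods faces $\mathcal X=[0,1]^m$. The distance is $\ell_1$.

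**Contract Design and Information Acquisition.** A bounded contract $x\in[0,1]^m$ specifies a payment for each outcome. The type is an outcome distribution or a belief $v\in\Delta^m$. The distance is again $\ell_1$.

**Linear Contracts on Many Events.** The type $v\in[0,1]^m$ lists the probabilities of $m$ binary events. Payments are linear in the event indicators, with bounded total stake. So $\mathcal X$ is the cross-polytope $\{x:\|x\|_1\le1/2\}$, and the distance is $\ell_\infty$.

**Stackelberg Games.** Here $\mathcal X=\Delta^m$ and $\|u\|=\max_iu_i-\min_iu_i$. Such games have no prices, but our lower bound holds even if prices are allowed.

## 3 When Does One Menu Fall Short?

A bounded number of rounds is insufficient on every nontrivial strategy set.

**Theorem 1.** *Let $\Theta$ consist of $K$ collinear types, with consecutive types at distance $3\epsilon$. Identifying the type takes at least $\log\frac{\log K}{\log(54\kappa)}$ rounds.*

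*Proof.* Write the types as $v_0+tu$ with $\|u\|=1$. Given a menu, let $a(t)=\langle u,x(v_0+tu)\rangle$. Its values lie in an interval of length one. By (1), $a$ is nondecreasing, and type $t$ loses at most $(t-t')(a(t)-a(t'))$ by imitating $t'$.

Consider a run of $n$ consecutive types that have behaved identically so far. Put $k=\lceil\sqrt{3\kappa n}\rceil$, and cut both the range of $t$ and the range of $a$ into $k$ equal parts. By monotonicity, this splits the run into $s\le2k-1\le\sqrt{27\kappa n}$ subruns. Each type imitates the first type of his subrun, and loses at most $3\epsilon n/k^2\le\delta$.

We claim that the run produces at most $(27\kappa n)^{1-2^{-r}}$ transcripts in $r$ rounds. This holds for $r=0$. For the inductive step, let $n_1,\dots,n_s$ be the subrun sizes and let $c=2^{-(r-1)}$. Concavity gives
$$\sum_{i=1}^s(27\kappa n_i)^{1-c}\le s^c(27\kappa n)^{1-c}\le(27\kappa n)^{1-c/2}.$$

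Each transcript leads to a correct answer for at most one type. A uniformly random type is therefore identified with probability at most $27\kappa K^{-2^{-r}}$, and this must be at least $1/2$. ∎

## 4 When Do $\log\log K$ Rounds Suffice?

On a cube, the one-dimensional instance of Theorem 1 is the hardest one, up to a constant factor.

**Theorem 2.** *Let $\mathcal X=[0,1]^m$ and $|\Theta|=K$. For every $m$, the principal can learn to accuracy $\epsilon$ in $O\big(\log(2+\log K/\log\kappa)\big)$ rounds.*

The proof rests on the next lemma. Its key feature is that the error term $4\delta/\alpha$ grows with neither the dimension nor the number of rounds.

**Lemma 2.** *Suppose the consistent types have diameter at most $W$, where $W\ge\delta$. Suppose they lie in a box $\prod_i[a_i,b_i]$ with $\sum_i(b_i-a_i)\le A\delta$, where $A\ge1$. Put $Z=2\ln(1+A)$. For any $\alpha\in(0,1)$ and integer $k\ge1$, in $2k-1$ rounds the principal can reduce the diameter to at most*
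$$4\delta/\alpha+(9\alpha)^kZW.$$

*Proof.* Ignore coordinates with $a_i=b_i$. Fix a consistent type $q$, and put $\eta_i=(b_i-a_i)/A$, so that $\sum_i\eta_i\le\delta$.

> **Algorithm 1: Reweighted-Prices**
>
> 1. For each $i$, give $t\in[a_i,b_i]$ the initial weight $w_i(t)=1/(|t-q_i|+\eta_i)$.
> 2. Repeat $2k-1$ times:
>    - Let $F_i$ be the distribution function of the normalized current weights on $[a_i,b_i]$.
>    - Offer every $x\in[0,1]^m$ at price $\sum_i\int_0^{x_i}F_i^{-1}(z)\,dz$, and observe the chosen $x$.
>    - Call $t\in[a_i,b_i]$ *close* if $|F_i(t)-x_i|<\alpha$. Multiply the weight of every close point by $1/\alpha$.

The initial total weight in each coordinate is at most $Z$. Close points carry at most a $2\alpha$ fraction of the weight, so each round at most triples the total. Let $E_i$ be the set of points that are close in at least $k$ rounds. Their weights grow by a factor of at least $\alpha^{-k}$, and so
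$$\int_{E_i}w_i(t)\,dt\le3^{2k-1}\alpha^kZ=\tfrac13(9\alpha)^kZ.\tag{2}$$

In any round, the best choice of type $v$ is $(F_i(v_i))_i$. Integration by parts shows that his loss is
$$\sum_i\int_{F_i^{-1}(x_i)}^{v_i}(F_i(t)-x_i)\,dt.$$

Let $u,v$ both remain consistent, and let $J_i$ be the interval between $u_i$ and $v_i$. Their two intervals of integration cover $J_i$. Thus $\sum_i\int_{J_i}|F_i(t)-x_i|\,dt\le2\delta$ in every round. A point outside $E_i$ fails to be close in at least $k$ rounds. Summing over rounds gives
$$\sum_i|J_i\setminus E_i|\le\frac{2\delta(2k-1)}{k\alpha}\le\frac{4\delta}{\alpha}.$$

On $J_i$ we have $1/w_i(t)\le|u_i-q_i|+|v_i-q_i|+\eta_i$. By (2),
$$\sum_i|J_i\cap E_i|\le\tfrac13(9\alpha)^kZ\,(2W+\delta)\le(9\alpha)^kZW.$$
The two left-hand sides add up to $\|u-v\|_1$. ∎

*Proof of Theorem 2.* First consider any consistent set as in Lemma 2, with diameter at most $B\delta$, where $B\ge2$.

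Taking $k=1$ and $\alpha=\frac23\sqrt{\delta/(ZW)}$ replaces $W$ by $12\sqrt{\delta ZW}$. Equivalently, it replaces $W/(144Z\delta)$ by its square root. After $O(\log(2+\log B/\log\kappa))$ rounds this ratio is at most $\kappa$, so $W\le144Z\epsilon$.

Now apply the lemma once with $\alpha=8/\kappa$ and $k=\lceil\log(288Z^2)/\log(\kappa/72)\rceil$. The diameter becomes at most $\epsilon/2+\epsilon/2$, so any consistent type is a valid output. The total number of rounds is
$$O\left(\log\Big(2+\frac{\log B}{\log\kappa}\Big)+\frac{\log Z}{\log\kappa}\right).\tag{3}$$

For $K$ types, Lemma 1 gives $B=K^2$. The bounding box of the consistent types has total side length at most $\sum_v\|v-q\|_1\le K^3\delta$, so $Z=O(\log K)$. The second term of (3) is absorbed by the first, because
$$(\log a)/c\le1+\log(2+a/c)\qquad\text{for }a,c\ge1.\tag{4}$$
This proves the theorem. ∎

### 4.1 Contract Design and Information Acquisition

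Contracts need no separate prices, and the actions need only be fixed locally.

**Corollary 1.** *Suppose each of $K$ types has an action that is a best response throughout a box of contracts $\hat x+[0,\gamma]^m$. Then $O(\log\log K)$ price-free menus inside the box learn the outcome distribution of that action to $\ell_1$ error $300\delta/\gamma$.*

*Proof.* Run the algorithm of Theorem 2 with $\kappa=100$ and tolerance $\delta'=3\delta/\gamma$. We may assume $\delta'\le1$, since the claim is otherwise trivial.

Let $p_0$ be the lowest price in a menu. Offers priced above $p_0+2$ lose more than $1$ for every $v\in\Delta^m$, so we delete them. Replace each remaining offer $(x,p)$ by the contract
$$\hat x+\tfrac\gamma3\big(x+(p_0+2-p)\mathbf 1\big).$$
These contracts lie in the box, and the replacement multiplies every loss by $\gamma/3$. ∎

## 5 When Does a Power of $\log K$ Suffice?

Algorithm 1 uses the product structure of the cube. We now keep only its symmetry.

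**Assumption 2.** The set $\mathcal X$ is centrally symmetric.

**Theorem 3.** *Under Assumption 2, any $K$ types can be learned to accuracy $\epsilon$ in $O(\kappa(\log K)^{18/\kappa})$ rounds. In particular, $O(\log\log K)$ rounds give accuracy $O(\delta\log\log K)$.*

*Proof.* Translating $\mathcal X$ changes no loss, so assume $\mathcal X=-\mathcal X$. The vectors $y,z$ below lie in the span of $\mathcal X$. Let $|z|$ be the norm with unit ball $2\mathcal X$, so that $\|u\|=\max_{|z|\le1}\langle u,z\rangle$.

Suppose $v$ lies in the convex hull of known points $a_1,\dots,a_K$, possibly repeated, of diameter at most $W$. Define
$$\Lambda(y)=\ln\Big(\frac1K\sum_ie^{\langle a_i,y\rangle}\Big),\qquad\Phi(y)=\Lambda(y)-\langle v,y\rangle.$$
Then $\Phi(0)=0$. Also $\Phi\ge-\ln K$, because $\max_i\langle a_i,y\rangle\ge\langle v,y\rangle$.

The principal estimates $v$ by $\nabla\Lambda(y)$, with error $g(y)=\|\nabla\Lambda(y)-v\|$. Hoeffding's lemma, applied to the distribution with weights proportional to $e^{\langle a_i,y\rangle}$, gives
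$$\min_{|z|\le s}\Phi(y+z)\le\Phi(y)-g(y)s+W^2s^2/8\qquad(s\ge0).\tag{5}$$

She does not know $\Phi$, but she can make the agent minimize it. For each $z$ with $|z|\le R$, she offers the strategy $z/(2R)$ at price $(\Lambda(y+z)+h(z))/(2R)$, where $h$ is a surcharge of her choice. The chosen $z$ then minimizes $\Phi(y+z)+h(z)$ up to an additive $2R\delta$.

*Coarse phase.* Put $\tau=(W^2\delta\ln K)^{1/3}$. Use this menu with center $0$, radius $R=(\ln K)/\tau$, and $h(z)=\tau|z|$. Outside the ball, $\Phi+h$ is at least its value $0$ at the origin. So the chosen point $y$ minimizes $\Phi+h$ globally, up to $2R\delta$.

If $g(y)>\tau$, then (5) with $s=4(g(y)-\tau)/W^2$ yields
$$2(g(y)-\tau)^2/W^2\le2R\delta=2\tau^2/W^2.$$
Hence $g(y)\le2\tau$ in all cases.

The principal keeps only the types within $2\tau$ of $\nabla\Lambda(y)$, and uses them as the new points $a_i$. This replaces $W$ by $4\tau$, which raises $W/(64\delta\ln K)$ to the power $2/3$. Starting from Lemma 1, she reaches $W\le128\delta\ln K$ in $O(\log\log K)$ rounds.

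*Fine phase.* Now keep the points $a_i$ fixed, and put
$$J=\Big\lfloor\frac{\kappa-3}5\Big\rfloor\ge\frac\kappa6,\qquad k=\big\lceil(1024\ln^3K)^{1/J}\big\rceil,\qquad R_j=\frac{\ln K}{2\delta k^j}.$$

> **Algorithm 2: Move-or-Stop**
>
> 1. Set $y=0$.
> 2. For $j=1,\dots,J$, repeat the following until the agent picks *stop*:
>    - Offer all moves $|z|\le R_j$ without surcharge. Also offer *stop*, which is $z=0$ with surcharge $-5j\delta R_j$.
>    - If he picks a move $z$, set $y\leftarrow y+z$.
> 3. Return $\nabla\Lambda(y)$.

At the end of stage $j$,
$$\Phi(y+z)\ge\Phi(y)-(5j+2)\delta R_j\qquad\text{for all }|z|\le R_j.\tag{6}$$
For $j=0$ this is the bound $\Phi\ge-\ln K$. For $j\ge1$ it holds because the agent was willing to stop.

Since stopping is always available, each move in stage $j$ lowers $\Phi$ by at least $(5j-2)\delta R_j$. So $k$ moves would travel at most $R_{j-1}$ and lower $\Phi$ by at least $(5j-2)\delta R_{j-1}$. But (6) for stage $j-1$ allows a decrease of only $(5j-3)\delta R_{j-1}$. Each stage therefore takes at most $k$ rounds.

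Finally, (5) and (6) with $s=R_J$ give
$$g(y)\le(5J+2)\delta+W^2R_J/8\le(5J+3)\delta\le\epsilon.$$
The fine phase takes at most $Jk=O(\kappa(\log K)^{18/\kappa})$ rounds. This bound also covers the coarse phase, since $e^t\ge t$. For the last claim, take $\kappa=100\log\log K$. ∎

Each stage lowers the exponent at a cost of $5\delta$ in accuracy. Algorithm 1 avoided such an accumulation of errors. On the cross-polytope it is unavoidable.

**Theorem 4.** *Let $d\ge4$ be even and $K=2^{d^3/2}$. On a cross-polytope of suitable dimension, there are $K$ separated types whose identification takes at least $\frac16\big(\frac14\log K\big)^{1/(9\kappa)}$ rounds.*

*Proof.* The types will be codewords, and utilities will be logarithms of match counts. A small fraction of a codeword then earns the agent almost as much as all of it.

*The instance.* Let $q=2^{d^2}$. Evaluate the polynomials of degree less than $d/2$ over $\mathbb F_q$ at $d$ distinct points. This Reed–Solomon code has $K$ words. Distinct words differ in more than $d/2$ positions, and any $d/2$ symbols of a uniformly random word are independent and uniform.

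Index the coordinates by $w\in(\mathbb F_q\cup\{*\})^d$, and put
$$\lambda=\frac{3\epsilon}{\ln(d/2)},\qquad\beta=e^{-\delta/\lambda}=(d/2)^{-1/(3\kappa)}.$$
For a word $u$ and a set $I\subseteq[d]$, define
$$v^{u,I}_w=\lambda\ln\big(1+|\{i\in I:u_i=w_i\}|\big).$$

The types are $v^u=v^{u,[d]}$. Given $u\ne u'$, let $w$ agree with $u$ where the two words differ, and equal $*$ elsewhere. Then $v^u_w>3\epsilon$ and $v^{u'}_w=0$. So the types are separated in $\ell_\infty$.

*The agent.* Put $D_I(x)=\sum_w|x_w|(v^u_w-v^{u,I}_w)$, a sum of nonnegative terms. By (1), type $v^u$ loses at most
$$D_I(x(v^u))+D_I(x(v^{u,I}))\tag{7}$$
by imitating $v^{u,I}$. He starts with $I=\emptyset$ and enlarges $I$ after seeing each menu.

Suppose he added each position independently with probability $\beta$. For $N\sim\mathrm{Bin}(n,\beta)$,
$$\mathbb E\,\frac{1+n}{1+N}=\frac{1-(1-\beta)^{n+1}}\beta\le\frac1\beta.$$
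Positions already in $I$ only increase the match count. So Jensen's inequality gives $\mathbb E[v^u_w-v^{u,I}_w]\le\lambda\ln(1/\beta)=\delta$ for every $w$. The first term of (7) thus has mean at most $\delta/2$.

By Markov's inequality, that term exceeds $3\delta/4$ with probability less than $2/3$. Likewise, more than $3\beta d$ positions are added with probability less than $1/3$. So some enlargement by at most $3\beta d$ positions makes the first term at most $3\delta/4$. The agent picks such an enlargement and imitates $v^{u,I}$. If this would lose more than $\delta$, he optimizes exactly instead.

*The analysis.* Let $u$ be uniform, and suppose there are $r<1/(6\beta)\le d/12$ rounds. We may assume $r\ge1$, so $\beta<1/6$ and $\lambda<\delta$. The agent's sets $I_1\subseteq\dots\subseteq I_r$ all have size less than $d/2$. They depend on $u$, so we take a union bound over the at most $2^{dr}$ such sequences.

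Fix one sequence, and consider the run in which he imitates $v^{u,I_t}$ in every round $t$. His choice in round $t$ is a function of $u|_{I_t}$. Given these symbols, each other symbol is uniform. Since $\ln(1+a+b)-\ln(1+a)\le b$ for $a,b\ge0$, the second term of (7) has mean at most $\lambda d/(2q)$. It therefore exceeds $\delta/4$ with probability at most $2d/q$. The final guess is a function of $u|_{I_r}$, so it is correct with probability at most $1/q$.

If none of these events occurs for any sequence, the real agent always imitates and the principal guesses wrongly. Her success probability is thus at most $(2dr+1)2^{dr}/q<1/2$. ∎

## 6 When Are Linearly Many Rounds Needed?

Without symmetry, the principal may be unable to improve on a knockout tournament by more than a constant factor and an additive logarithm.

**Theorem 5.** *On any $\mathcal X$, any $K$ separated types can be identified in $K/\lfloor\kappa\rfloor+\lceil\log K\rceil$ rounds. On $\mathcal X=\Delta^K$, some $K$ separated types require at least $(K-2)/(4\kappa)$ rounds.*

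*Proof.* For the upper bound, form as many disjoint pairs of remaining types as possible, up to $\lfloor\kappa\rfloor$, and average their tests. A type that answers his own test wrongly loses more than $\epsilon/\kappa=\delta$. So each test safely eliminates one type. Every round either removes $\lfloor\kappa\rfloor$ types or halves their number, rounding up.

For the lower bound, take $v^\theta=\mathbf 1-2\epsilon e_\theta$ for $\theta\in[K]$. These types are pairwise $4\epsilon$ apart. Strategies are nonnegative, so $G(v^\theta)\le G(\mathbf 1)$. Type $\theta$ therefore loses at most $2\epsilon\,x(\mathbf 1)_\theta$ by imitating $\mathbf 1$. This exceeds $\delta$ for fewer than $2\kappa$ types.

Let every type imitate $\mathbf 1$ whenever he can. After $r$ rounds, at least $K-2\kappa r$ types share one transcript. A uniformly random type is thus identified with probability at most $(2\kappa r+1)/K$. ∎

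### 6.1 Stackelberg Games

The hard instance is a Stackelberg game with pairwise non-parallel follower gradients. When $\delta=0$, the menu of Han, Albert, and Xu solves it in one round. Even for $\delta>0$, the price-free menu $\{e_\theta,e_{\theta'}\}$ distinguishes any given pair of types. Yet for fixed $\kappa$, no sequence of menus identifies the follower in $o(K)$ rounds.

## 7 What If the Type Space Is Infinite?

Our algorithms also apply when the principal has no finite list of candidates. For bounded contracts, they are optimal in all parameters at once.

**Theorem 6.** *Let $\mathcal X=[0,1]^m$ and $\Theta=\Delta^m$, with $m\ge2$ and $\epsilon\le1/3$. The number of rounds needed to learn to $\ell_1$ accuracy $\epsilon$ is*
$$\Theta\left(\log\Big(2+\frac{\log(1/\epsilon)}{\log\kappa}\Big)+\frac{\log\log m}{\log\kappa}\right).$$

**Theorem 7.** *Consider linear contracts on $m\ge4$ events, with $\Theta=[0,1]^m$ and $\epsilon\le1/4$. Learning every probability to within $\epsilon$ takes $\Omega(m^{1/(4\kappa)})$ rounds, and $O(\kappa m^{18/\kappa}+\log\log(1/\delta))$ rounds suffice.*

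The upper bounds follow from Sections 4 and 5. In the first lower bound, the agent imitates a coarser belief. In the second, he acts on a random subset of the events. Full proofs are in Appendix A.

Together, the theorems measure the cost of linearity. Fix $\epsilon$ and $\delta$. Arbitrary bounded contracts on the $2^m$ joint outcomes learn the joint distribution, and hence all $m$ marginals, in $O(\log m)$ rounds. Linear contracts need $m^{\Omega(1)}$ rounds for the marginals alone. Table 1 collects the results.

| Strategy set | $K$ separated types | Infinite type space |
|---|---|---|
| Cube | $\Theta(\log\log K)$ (Theorems 1, 2) | $\Theta(\log\log(m/\epsilon))$ for beliefs (Theorem 6) |
| Centrally symmetric | $(\log K)^{\Theta(1/\kappa)}$ (Theorems 3, 4) | $m^{\Theta(1/\kappa)}$ for $m$ events and fixed $\epsilon$ (Theorem 7) |
| Convex | $\Theta(K)$ (Theorem 5) | not treated |

*Table 1: Worst-case number of rounds for fixed $\kappa=\epsilon/\delta\ge100$.*

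## 8 Conclusion

We asked what remains of single-round learning when the agent ignores small differences in utility. For pricing and bounded contracts, a doubly logarithmic number of menus reaches the best possible order of accuracy. Central symmetry alone gives a power of the logarithm, and Stackelberg games can require linearly many rounds.

Three questions remain open. The exponent for symmetric sets is determined only up to a constant factor. Our upper bounds assume $\kappa\ge100$, a constant we did not optimize, and the behavior as $\kappa$ approaches $1$ may be different. Finally, they use Assumption 1, and we do not know which parts survive when the agent's action must vary across the menu.

## A Omitted Proofs of Section 7

### Proof of Theorem 6

*Upper bound.* Apply (3) with $B=2/\delta=2\kappa/\epsilon$ and $A=m/\delta$. Then $\log Z\le\log\log m+\log\log B+O(1)$, and (4) absorbs the term $\log\log B$.

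*Lower bound.* An edge of $\Delta^m$ contains $\lfloor2/(3\epsilon)\rfloor+1\ge3$ types spaced $3\epsilon$ apart. So at least one round is needed, and Theorem 1 gives the first term.

For the second term, put $L=\lfloor\log m\rfloor$ and label the leaves of a complete binary tree of depth $L$ by distinct outcomes. For a node $a$, let $u_a$ be the uniform distribution on the leaves below it, and define
$$v_a=(1-3\epsilon)e_1+3\epsilon u_a.$$
These types form a martingale along a uniformly random downward path. Any two of them are within $6\epsilon$. Distinct nodes on one path give types at least $3\epsilon$ apart.

Fix a menu and a node $a$, and mark $a$. Going downward, mark a node if its type loses more than $\delta$ by imitating its nearest marked proper ancestor. We claim that a random path from $a$ to a leaf contains at most $1+6\kappa$ marks in expectation.

To see this, follow the current type's utility for the offer of the last marked node. It changes by mean-zero increments, plus a jump of more than $\delta$ at each new mark. Its initial value is the expected utility of the leaf type for the offer of $v_a$. Its final value is at most the leaf type's optimal utility. By (1), the expected total increase is at most $6\epsilon$, which proves the claim.

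We now maintain a partition of the tree into connected *cells*, whose types have behaved identically. Initially there is one cell. In each round, mark each cell from its top node, using the menu that its types face. Every type imitates its nearest marked ancestor, possibly itself, and the cell splits accordingly.

Conditional on a random path reaching the top of a cell, the path meets at most $1+6\kappa$ of its subcells in expectation. So after $r$ rounds, a random root-to-leaf path meets at most $(1+6\kappa)^r$ cells in expectation.

Each cell has a single output, which is correct for at most one node of the path. If the type is a uniformly random node of a random path, the success probability is at most $(1+6\kappa)^r/(L+1)$. Together with $r\ge1$, this gives $r=\Omega(\log\log m/\log\kappa)$. ∎

### Proof of Theorem 7

*Upper bound.* Every $\ell_\infty$ ball is the convex hull of $K=2^m$ points. Run the algorithm of Theorem 3 from $W=1$. After each coarse step, take the points $a_i$ to be the vertices of the ball of radius $2\tau$ about the estimate. The coarse phase takes $O(\log\log(1/\delta))$ rounds, and the fine phase takes $O(\kappa m^{18/\kappa})$.

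*Lower bound.* We use a standard consequence of the Poincaré inequality for the Laplace distribution (see Bobkov and Ledoux 1997). Let $\xi$ have independent coordinates with density $e^{-|t|/b}/(2b)$, and let $f$ be $\frac12$-Lipschitz in the Euclidean norm. Then
$$\Pr[f(\xi)-\mathbb Ef(\xi)\ge t]\le3e^{-t/b}\qquad(t\ge0).\tag{8}$$

Translate $\Theta$ to $[-\frac12,\frac12]^m$, absorbing the shift into the prices. Put
$$b=\frac{\epsilon}{\ln(m/3)},\qquad\tau=\frac\delta4,\qquad\beta=e^{-\tau/b}=(m/3)^{-1/(4\kappa)}.$$
At least one round is needed, so suppose for contradiction that $1\le r\le1/(100\beta)$ rounds suffice. Then $m\ge300$. Draw $v$ with independent Laplace coordinates of scale $b$. It lies outside $\Theta$ with probability at most $me^{-1/(2b)}\le9/m\le0.03$.

All coordinates start out *hidden*. In each round, the agent exposes each hidden coordinate independently with probability $\beta$. He then imitates the vector $z$ obtained from $v$ by setting the remaining hidden coordinates to zero. We first analyze the run in which he always does this.

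Condition on the exposures and exposed values before a given round. The menu is then fixed, and the hidden coordinates are independent Laplace variables. The function $G$ is $\frac12$-Lipschitz in $\ell_\infty$, and hence in $\ell_2$. Let $\bar G$ be the conditional mean of $G(v)$. We claim that each of the following fails with probability at most $3\beta$:
$$G(v)\le\bar G+\tau,\qquad G(z)\ge\bar G-\tfrac32\tau,\qquad\langle v-z,x(z)\rangle\ge-\tau.$$

The first bound is (8). For the second, obtain $\tilde v$ from $v$ by moving each previously hidden coordinate a distance $\tau$ toward zero, stopping at zero. By memorylessness, $\tilde v$ and $z$ have the same conditional law. Since $G(\tilde v)\ge G(v)-\tau/2$, we can apply (8) to $-G$. For the third, condition also on the new exposures and their values. This fixes $x(z)$, and the inner product is a mean-zero $\frac12$-Lipschitz function of the coordinates that remain hidden.

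When all three bounds hold, the loss is
$$G(v)-G(z)-\langle v-z,x(z)\rangle\le\tfrac72\tau<\delta.$$
The real agent follows this rule whenever it is allowed, and otherwise optimizes exactly. He departs from the analyzed run with probability at most $9\beta r\le0.09$.

In the analyzed run, each coordinate independently stays hidden with probability $(1-\beta)^r\ge0.99$, and the output is independent of the hidden values. Each hidden coordinate is estimated to within $\epsilon$ with probability at most $1-e^{-\epsilon/b}=1-3/m$. So the output is correct with probability at most $(1-2.97/m)^m<0.06$.

The overall success probability is therefore below $0.15$. A valid algorithm would succeed with probability at least $0.97/2$, a contradiction. ∎
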